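# Ranking with Random Arrivals: The Polynomial Size Factor-Revealing LPs Are Not Tight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahdian and Yan [8] used a family of polynomial size linear programs to show that the ranking algorithm is 0.696-competitive for online bipartite matching with random arrivals. They left open whether these LPs capture its competitive ratio. We prove that they do not: the ratio is strictly larger than the limit superior of their values. It is also strictly larger than the best bound obtainable from the two-curve gain-sharing analysis with a monotone rank-based rule, which is the source of the current bound of 0.698. The proof uses compactness and gives no numerical value for the gap.

We also bound the remaining room for improvement. By solving one member of a known family of hard graphs exactly, we show that the ratio is at most $(5+\sqrt5)/10<0.7237$. The previous bounds were 0.727 and, by simulation, 0.724.

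## 1. INTRODUCTION

In online bipartite matching, boys arrive one at a time, and each must be matched on arrival to a free compatible girl or remain single. The ranking algorithm of Karp, Vazirani, and Vazirani [7] orders the girls at random and gives each boy his first free neighbor. For adversarial arrivals its competitive ratio is exactly $1-1/e$. For random arrivals its ratio, which we call $\rho$, is unknown.

Mahdian and Yan [8] encoded a dominance property and a two-sided monotonicity property of the algorithm in linear programs $\mathrm{polyLP}(n)$, and deduced that $\rho\ge0.696$. They did not determine whether these LPs are tight. Tightness is plausible, since the one-sided versions of the same properties give the exact ratio for adversarial arrivals. It would reduce the problem of finding $\rho$ to that of solving ever larger LPs.

We settle this question in the negative. Let $\Gamma$ be the best bound provable by the gain-sharing analysis defined in Section 3. We show that
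$$\limsup_{n\to\infty}\mathrm{polyLP}(n)\;\le\;\Gamma\;<\;\rho\;\le\;\frac{5+\sqrt5}{10}=0.72360\ldots$$
The strict inequality is our main result. It improves on every bound that these methods can give, at any level of discretization, by an absolute constant that we do not make explicit.

**Our Technique.** Gain sharing describes each optimal edge by two monotone curves and lets an adversary choose the curves freely. A real graph has less freedom, because the ranks of the neighbors of a node are themselves random.

We assume that $\rho=\Gamma$ and pass to a limit of worst-case graphs. In this limit, almost every pair of curves minimizes the gain. By moving a few nodes to very small ranks, we show that almost all nodes must have unbounded degree, so that both curves start at the origin. A balance argument then shows that every non-optimal edge of the output is shared equally between its endpoints. This contradicts the optimality of the sharing rule.

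**Related Work.** Gain sharing is due to Devanur, Jain, and Kleinberg [3]. Its two-curve form for random arrivals was developed in [4, 5, 9]. Peng and Tang [9] showed that this form cannot certify more than 0.7027. Their barrier lies below all known hard instances, so it did not decide whether the analysis is tight.

Peng and Tang [10] later obtained 0.698, and proved that a grid version of the analysis has the same value as the strongly factor-revealing LP of [8]. Our Lemma 3.2 is a variant of that correspondence. Xu [11] proved that rank-based gain sharing is not tight in a different setting, namely adversarial arrivals with degree two.

On the negative side, Karande, Mehta, and Tripathi [6] gave instances with ratio 0.727. Chan et al. [2] modified them and reported 0.724 in experiments. We use the same three-layer graphs. What is new in Section 4 is a choice of layer sizes that makes them exactly solvable, and the resulting proof.

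## 2. PRELIMINARIES

**Setting.** Every node draws an independent uniform *rank* in $(0,1)$. A boy of rank $x$ arrives at time $x$ and takes his free neighbor of smallest rank, who becomes his *partner*. An unmatched node is said to have a partner of rank 1. We write $|\cdot|$ for cardinality or measure, and $t^+=\max(t,0)$.

**Standard Properties.** We use the following facts [1, 7, 8].

- **(F1)** The output is the unique stable matching when all nodes prefer smaller ranks. In particular, boys and girls play symmetric roles.
- **(F2)** The output edges between boys of rank at most $x$ and girls of rank at most $y$ form the output on the subgraph induced by these nodes.
- **(F3)** Adding a boy gives no girl a worse partner. For each $t$, it adds at most one girl to the set of girls matched by time $t$. The symmetric statement holds for adding a girl.

Deleting a node therefore lowers the size of the output by 0 or 1. So we may assume that the graph $G$ has a perfect matching OPT, with $n$ edges. The endpoints of an edge of OPT are called *mates*.

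**Curves.** A *curve* is a nondecreasing function $\alpha:(0,1)\to[0,1]$. We put $\alpha^{-1}(t)=|\{x:\alpha(x)<t\}|$, and for two curves we define
$$R=\{(x,y):y<\alpha(x),\ x<\beta(y)\}.$$

Let boy $u$ and girl $v$ be mates, and fix the ranks in $H=G-u-v$. Let $\alpha(x)$ be the rank of the partner of $u$ in $G-v$ when $u$ has rank $x$. This is the smallest rank of a neighbor of $u$ that is free at time $x$ in $H$, so $\alpha$ is a curve. Define $\beta(y)$ symmetrically for $v$.

Now give $u,v$ the ranks $x,y$, and let $z$ be the rank of the partner of $u$ in $G$. By (F2) and (F3), almost surely
$$uv\text{ is output}\iff(x,y)\in R,\qquad z\le\alpha(x),\qquad z=\alpha(x)\ \text{ if }y>\alpha(x).\tag{1}$$

## 3. FROM THE LPS TO GAIN SHARING

### 3.1 Sharing Rules

A *rule* is a Borel function $g:[0,1]^2\to[0,1]$ that is nondecreasing in its first argument, is nonincreasing in its second, and satisfies
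$$g(x,1)=0,\qquad g(x,y)+g(y,x)\le1.$$
A node of rank $x$ with a partner of rank $y$ receives $g(x,y)$. Note that $g(x,y)\le\frac12$ when $x\le y$.

For a pair of curves, write $A(x)=g(x,\alpha(x))$ and $B(y)=g(y,\beta(y))$, and define
$$\Phi_g(\alpha,\beta)=|R|+\iint_{R^c}\big(A(x)+B(y)\big)\,dx\,dy,\qquad \Gamma=\sup_g\,\inf_{\alpha,\beta}\Phi_g(\alpha,\beta).$$
By (1), $\rho\ge\Gamma$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *There is a lower semicontinuous rule $g$ with $\Phi_g(\alpha,\beta)\ge\Gamma$ for all curves $\alpha,\beta$.*

### 3.2 The Polynomial Size LPs

We state $\mathrm{polyLP}(n)$ in its partial sum variables, scaled by $n$. The variables $Y(l,r,p)$, for $0\le l\le n$ and $r,p\in[n]$, vanish at $l=0$ and are nondecreasing in $l$. With $F(l,r)=\sum_pY(l,r,p)$, the LP minimizes $n^{-2}\sum_rF(n,r)$ subject to the following constraints, for $l,r,p\in[n]$:
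$$\begin{aligned}
Y(l,r,l)+Y(r-1,l,r)&\ge1,\\
Y(l+1,r,p+1)&\ge Y(l,r,p)&&(p\le l<n),\\
Y(l,r,p)&=Y(l,r,l+1)&&(l<p),\\
Y(l+1,r,p)&\ge Y(l,r,l+1)&&(p\le l<n),\\
F(l,r)-F(l-1,r)&=F(r,l)-F(r-1,l).
\end{aligned}$$

**Lemma 3.2.** $\mathrm{polyLP}(n)\le\Gamma+4/n$.

*Proof.* For nondecreasing $a,b:[n]\to[n+1]$, let $\hat R=\{(r,l)\in[n]^2:l\le a(r),\ r\le b(l)\}$ and $w(r)=|\{p\in[n]:(r,p)\notin\hat R\}|$. Let $W$ be the minimum of $n^{-2}(\mathrm E|\hat R|+\sum_{r,l}\mu(r,l))$ over swap-invariant distributions of $(a,b)$ and symmetric matrices $\mu\ge0$ satisfying
$$\sum_{l'\le l}\mu(r,l')\ge \mathrm E\big[w(r)\mathbf 1_{a(r)\le l}\big]\qquad(r,l\in[n]).\tag{2}$$

We first show that $\mathrm{polyLP}(n)\le W$. From an optimal solution, define
$$U(l,r)=\Pr[a(r)\le l],\qquad V(p,r)=\Pr[b(p)\ge r]=1-U(r-1,p),$$
$$F(l,r)=\sum_{l'\le l}\big(\Pr[(r,l')\in\hat R]+\mu(r,l')\big).$$
Fix $r$, and let $\varphi_l(t)=(n-l)t+\sum_{p\le l}\max(t,V(p,r))$. By (2),
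$$F(l,r)\ge\sum_p\Pr\big[a(r)\le l\ \text{ or }\ (p\le l\text{ and }b(p)\ge r)\big]\ge\varphi_l(U(l,r)).$$
So the largest solution $Z(l,r)$ of $\varphi_l(t)=F(l,r)$ exists and is at least $U(l,r)$. It is nondecreasing in $l$, because
$$\varphi_{l+1}(Z(l,r))-F(l,r)=\big(V(l+1,r)-Z(l,r)\big)^+\le\Pr[(r,l+1)\in\hat R].$$
Set $Y(l,r,p)=Z(l,r)$ for $p>l$, and $Y(l,r,p)=\max(Z(l,r),V(p,r))$ for $p\le l$. The first constraint follows from $Z\ge U$. The next three follow from the definition of $Y$ and the monotonicity of $Z$ and $V$ in their first arguments. The last follows from symmetry. The objective value is $W$.

Next, dualize (2), and let $2\hat g(r,l)$ be the sum of the multipliers of the constraints $(r,l')$ with $l'\ge l$. Then $\hat g$ is nonincreasing in $l$, $\hat g(r,n+1)=0$, and $\hat g(r,l)+\hat g(l,r)\le1$. Moreover, for all $a,b$,
$$|\hat R|+\sum_{(r,p)\notin\hat R}\big(\hat g(r,a(r))+\hat g(p,b(p))\big)\ge n^2W.$$
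Replacing $\hat g(r,l)$ by $\max_{r'\le r}\hat g(r',l)$ preserves these properties. The corresponding step function on the $n\times n$ grid, with $g(x,1)=0$, is then a rule.

Given curves $\alpha,\beta$, round each up to a grid curve, using its supremum on each grid interval and sending the value 1 to $n+1$. This increases neither $A$ nor $B$, and it enlarges $R$ by area at most $4/n$. Hence $\Phi_g(\alpha,\beta)\ge W-4/n$. □

## 4. AN EXACTLY SOLVABLE EXAMPLE

Let $s=(\sqrt5-1)/2$, so that $1/s-s=1$ and $s^2=1-s$. Take three layers of mates, containing $n$, $\lfloor n/s\rfloor$ and $n$ pairs. For $i=1,2$, join every boy of layer $i$ to every girl of layer $i+1$.

**Theorem 4.1.** *On these graphs, the ratio of the ranking algorithm with random arrivals tends to $(5+\sqrt5)/10$. Hence $\rho\le(5+\sqrt5)/10$.*

*Proof.* Give a node of rank $t$ the following *target*:

- $st$, for boys of layer 1 and girls of layer 3;
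- $t/s$, for all nodes of layer 2;
- $\infty$, for the remaining nodes.

Two mates are *loyal* if the rank of each is below the target of the other. A node is a *seeker* if it is not loyal and its target is below 1.

A layer 1 boy of rank $x$ is a seeker with probability $1-sx$. A layer 2 girl of rank $y<s$ is loyal when her mate has rank in $(sy,y/s)$, so she is a seeker with probability $1-y$. Under the substitution $y=sx$, the densities of these two kinds of seekers agree:
$$(n/s)(1-y)\,dy=n(1-sx)\,dx.$$

Fix $N$, and split $(0,1)$ into $N$ equal intervals. Delete every pair in which the rank of one mate is within $1/N$ of the target of the other. Then delete surplus seekers so that, for each interval $I$, the layer 1 seeking boys with $x\in I$ are as many as the layer 2 seeking girls with $y/s\in I$. Do the same for layer 3 girls and layer 2 boys. In expectation this deletes $O(n/N)+o(n)$ nodes.

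Match loyal mates to each other. In each of the two complete bipartite blocks, match the seekers in order of rank. Each seeker then has a partner within $1/N$ of its target. We claim that this matching is stable.

In a pair that is not loyal, one member has a target more than $1/N$ below the rank of the other. That member is a seeker and prefers its partner to its mate.

Now suppose that a layer 1 boy of rank $x$ and a layer 2 girl of rank $y$ prefer each other to their partners. His partner has rank below $s$. So $y<s$, and she is loyal or a seeker. There are three cases.

- They are both seekers. This is impossible, since seekers are matched in order.
- He is loyal. Then $y<sx-1/N$, so her partner has rank below $y/s+1/N<x$.
- She is loyal. Then $x<y/s-1/N$, so his partner has rank below $s(x+1/N)<y$.

Each case is a contradiction, and the other block is symmetric.

By (F1), this matching is the output on the remaining graph. Up to $O(n/N)+o(n)$, the three layers have $sn/2$, $sn$ and $sn/2$ loyal pairs in expectation, and each block contributes $(1-s/2)n$ edges. Restoring a deleted node changes the size by at most one. Letting $n\to\infty$ and then $N\to\infty$ gives the ratio $(2+s)/(3+s)=(5+\sqrt5)/10$. □

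## 5. GAIN SHARING IS NOT TIGHT

Fix the rule $g$ of Lemma 3.1 and write $\Phi=\Phi_g$. Throughout this section we assume, for a contradiction, that $\rho=\Gamma$. By [7] and Theorem 4.1, this gives $\frac12<\Gamma<\frac34$.

### 5.1 Tight Pairs

Call a pair of curves *tight* if $\Phi(\alpha,\beta)=\Gamma$. No change to a tight pair can lower $\Phi$. Every statement about tight pairs also holds with the two curves swapped.

Let $M(x,t)=\{y<t:\beta(y)>x\}$. Then $\Phi=\int_0^1B+\int_0^1\ell(x,\alpha(x))\,dx$, where for any constant $\tau$,
$$\ell(x,t)=\tau-\big(1-|M(x,t)|\big)\big(\tau-g(x,t)\big)+\int_{M(x,t)}(1-\tau-B).\tag{3}$$

**Lemma 5.1.** *Let $(\alpha,\beta)$ be tight. For $s\in(0,1)$ and any interval $J=(x_0,\alpha^{-1}(s))$,*
$$(1-s)\int_J\big(A(x)-g(x,s)\big)dx\le\int_J\int_{\alpha(x)}^s\mathbf 1_{\beta(y)>x}\big(1-A(x)-B(y)\big)\,dy\,dx,\tag{4}$$
*and the integrand on the left is nonnegative. If $\alpha(0+)<1$, then the essential limit $A(0+)$ exists, and for almost all $x'<x$,*
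$$A(x)\ge A(x')-\alpha(x),\qquad A(x)\ge A(0+)-\alpha(x),\tag{5}$$
$$(1-\alpha(x))\big(\tfrac12-A(x)\big)^+\le\big(\tfrac12-A(0+)\big)^++\int_0^{\alpha(x)}\big(\tfrac12-B\big)^+.\tag{6}$$

*Proof.* Raising $\alpha$ to $s$ on $J$ gives a curve, so $\int_J(\ell(x,s)-\ell(x,\alpha(x)))\,dx\ge0$. Now (4) follows from (3) with $\tau=A(x)$, since $|M(x,s)|\le s$.

For the remaining claims, fix $\tau$ and put
$$w(x,t)=\int_0^t(1-\tau-B)^+-(1-t)\big(\tau-g(x,t)\big)^+.$$
This function is nondecreasing in $x$. We claim that $\ell(x,s)-\ell(x,t)\le w(x,s)-w(x,t)$ for $t\le s$.

The integral terms clearly satisfy this inequality. For the other terms, let $e=\tau-g(x,t)$, $e'=\tau-g(x,s)$, $m=|M(x,t)|$ and $m'=|M(x,s)|$. Then $e\le e'$, $m\le m'$ and $0\le t-m\le s-m'$. If $e'<0$, then $(1-m)e-(1-m')e'\le0$. If $e'\ge0$, then $(t-m)e\le(s-m')e'$, so the same expression is at most $(1-t)e^+-(1-s)e'$. This proves the claim.

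Let $W(x)=w(x,\alpha(x))$. Raising $\alpha$ to $\alpha(x_1)$ on $(x_0,x_1)$ now shows that the average of $W$ over $(x_0,x_1)$ is at most $W(x_1)$. This average is therefore nondecreasing in $x_1$. It follows that $W(x_0)\le W(x_1)$ whenever $x_0<x_1$ is a Lebesgue point of $W$.

For $\tau=1$, this says that $(1-\alpha)(1-A)$ is essentially nonincreasing, which gives the existence of $A(0+)$ and (5). For $\tau=\frac12$, it gives (6). □

The next lemma says that a node with a large share at a tiny rank must keep an excellent partner up to a constant rank.

**Lemma 5.2.** *Let $0<c<\frac12$ and $0<p,q\le\delta<c/40$, and suppose that $g(q,p)>\frac12+c$. Then no tight pair satisfies*
$$\beta(q-)\le p\quad\text{and}\quad\beta(\tfrac{c}{10}+)\ge2\delta.\tag{7}$$

*Proof.* Suppose that $\beta(q-)\le p$. By lower semicontinuity, $B>\frac12+c$ on some interval $(q',q)$. Let $y_1=\beta^{-1}(2\delta)\ge q$. By (5), $B\ge\frac12+\frac c2$ almost everywhere on $(q',y_1)$. Since $g(y,2\delta)\le\frac12$ for $y\le2\delta$, inequality (4) for $\beta$ gives
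$$\tfrac c4\big(\min(y_1,2\delta)-q'\big)\le2\delta\,(y_1-q').$$
As $c/4>2\delta$, this forces $y_1>2\delta$, and then $y_1\ge c/8$. So the second condition of (7) fails. □

### 5.2 A Limit of Worst-Case Graphs

From now on, *neighbors* and *degrees* do not count the mate of a node. The following lemma is proved in Appendix B.

**Lemma 5.3.** *There are graphs $G_k$ with ratios tending to $\rho$, each the disjoint union of a graph and its mirror image, with the following property. For all $D$ and $\xi>0$ there is $\zeta=\zeta(D,\xi)>0$ such that, for large $k$ and every set $S$ of at most $\zeta n$ nodes, all but $\xi n$ nodes $w$ have at least $\min(\deg w,D)$ neighbors outside $S$.*

In $G_k$, choose a uniformly random edge $uv$ of OPT and random ranks. Record $\alpha,\beta,x,y,z$ as in (1). Also record the degrees $d,d'\in\{0,1,\dots,\infty\}$ of $u,v$, and the smallest ranks $r,r'$ among their respective neighbors, taken to be 1 if there is none.

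Curves form a compact subset of $L^1$, so the record converges in law along a subsequence. We write $\mathbb P$ and $\mathbb E$ for the limit. Conditions of the form $\alpha(t-)\le s$ or $\alpha(t+)\ge s$ define closed sets. We use the portmanteau theorem to transfer their probabilities between $G_k$ and the limit, always taking $k$ large.

In the limit, $(x,y)$ is uniform and independent of the curves and degrees. The law of $(\alpha,d,r;\beta,d',r')$ is swap-invariant. Under a Skorokhod coupling, $\alpha(x)$, $\beta(y)$ and $\mathbf 1_R(x,y)$ converge almost surely, because $x$ and $y$ are almost surely continuity points of the curves. So the statements about $z$ in (1) persist.

Let $\nu$ be the law of $(x,z)$ restricted to the event $\{(x,y)\notin R,\ z<1\}$. In $G_k$, this measure counts the output edges outside OPT. It is symmetric, and its marginals are at most Lebesgue measure. Hence no mass escapes to $z=1$, and both properties hold in the limit. Therefore
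$$\Gamma=\rho=\mathbb E|R|+\int1\,d\nu\;\ge\;\mathbb E|R|+2\int g\,d\nu\;\ge\;\mathbb E\,\Phi(\alpha,\beta)\;\ge\;\Gamma.$$
Equality holds throughout, which gives three properties.

- **(T1)** Almost surely, $(\alpha,\beta)$ is tight.
- **(T2)** $g(x,z)+g(z,x)=1$ holds $\nu$-almost everywhere.
- **(T3)** Almost surely, $g(x,z)=A(x)$ when $(x,y)\notin R$.

Considering only the event $y>\alpha(x)$, we also have, for every Borel $f\ge0$,
$$\mathbb E\int_0^1(1-\alpha(x))\,f(x,\alpha(x))\,dx\le\int f\,d\nu.\tag{8}$$
In particular, $\mathbb E\,\alpha^{-1}(t)\le t/(1-t)$. By Fatou's lemma, almost surely
$$\limsup_{x\to0}\alpha(x)/x>0,\quad\text{and so}\quad\alpha>0\text{ on }(0,1).\tag{9}$$

**Light nodes.** Given $\delta$, call a node of $G_k$ *light* if its partner has rank at most $2\delta$ with probability below $\sqrt\delta$. All but $4\sqrt\delta\,n$ nodes are light. If $w$ is a light girl, $v$ is another girl, and $X$ is a set of boys, then
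$$\Pr[w\text{ has rank}\le b\text{ and is matched by time }2\delta\text{ in }G_k-v-X]\le\frac{\sqrt\delta}{1-b}.\tag{10}$$
Indeed, this event is independent of the rank of $v$. If that rank exceeds $b$, then (F2) and (F3) show that $w$ is matched by time $2\delta$ in $G_k$. The symmetric statement holds for light boys.

### 5.3 The Smallest Ranks

**Lemma 5.4.** *Almost surely, $\alpha(0+)=r$, with $r=0$ if $d=\infty$, and $\max(d,d')=\infty$. Moreover, $\mathbb P(d\ge1,\ d'\ge1)>0$.*

*Proof.* Clearly $\alpha\ge r$, and $r=0$ almost surely when $d=\infty$. Fix $\xi<\frac12$. Choose $D$ with $(1-\xi)^D<\xi$, and then $\delta$ with $4\sqrt\delta\le\zeta(D,\xi)$ and $D\sqrt\delta<\xi^2$.

For all but $\xi n$ boys, we can list $\min(d,D)$ light neighbors. By (10), except with probability $\xi$, every listed girl of rank at most $1-\xi$ is free at time $2\delta$ in $H$. If $d>D$, then except with probability $\xi$, some listed girl has rank at most $\xi$. Thus $\alpha(2\delta)\le r+\xi$ with probability at least $1-3\xi$. Hence $\alpha(0+)=r$ in the limit.

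If $d$ and $d'$ were both finite with positive probability, then $r,r'\ge0.9$ would also have positive probability. This gives $\Phi\ge|R|\ge0.81$, contrary to (T1).

Finally, suppose that almost surely $d=0$ or $d'=0$. Each alternative then has probability $\frac12$. Only the case $d'=0$ contributes to $\nu$, and in that case $\beta\equiv1$. By the symmetry of $\nu$ and the inequality $t+1/t\ge2$,
$$\int1\,d\nu\le\int\frac{1-x}{1-z}\,d\nu\le\frac12\int_0^1(1-x)\,dx=\frac14.$$
Also $\mathbb E|R|=2\,\mathbb E[\mathbf 1_{d'=0}\int\alpha]=1-2\int1\,d\nu$. So $\Gamma\ge\frac34$, a contradiction. □

**Lemma 5.5.** *For every $c\in(0,\frac12)$ there is $\delta>0$ such that, almost surely, $\alpha(0+)<\delta$ implies $A(0+)\ge\frac12-c$. In particular, $A(0+)\ge\frac12$ almost surely when $d=\infty$.*

*Proof.* Put $s=c/10$. Given $p,q,\delta$ as in Lemma 5.2, call a girl $w$ *exposed* in an outcome if all of the following hold:

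- her mate has rank above $p$;
- she has rank below $s$ and is free at time $2\delta$;
- she would be matched by time $p$ if her rank were changed to any value below $q$.

By (F2) and (F3), the curve of an exposed girl satisfies (7). This is a closed condition, and it is null in the limit by (T1) and Lemma 5.2. So, for each fixed $\theta>0$, only $o(n)$ girls are exposed with probability at least $\theta$. Let $S$ consist of these girls and all nodes that are not light. In each of two cases, we derive a contradiction by finding a girl outside $S$ who is exposed with probability at least $\theta$.

*Case 1: $\mathbb P(1\le d\le D)>0$ for some $D$.* Choose $\delta<c/40$ so small that
$$\theta_0=(s/4)^{D+1}-2\sqrt\delta-\delta>0,$$
and so small that the following holds by Lemma 5.3: for every set of at most $5\sqrt\delta\,n$ nodes, there is a boy of degree between 1 and $D$ whose mate and neighbors avoid the set.

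Suppose that $g(q,p)>\frac12+c$ for some $p,q\in(0,\delta)$. Take $\theta=p\theta_0$, such a boy $u$ for the set $S$, his mate $v$, and a neighbor $w$. With probability at least $\theta_0$, all of the following hold:

- $v$ has rank in $(s/4,s/2)$, and all neighbors of $u$ have ranks in $(s/2,s)$;
- $v$ and $w$ are free at time $2\delta$ in $G_k-u$;
- the mate of $w$ has rank above $p$.

Independently, $u$ has rank below $p$ with probability $p$. He then takes $v$, so $w$ stays free at time $2\delta$ by (F3). With a rank below $q$, she would be his first choice. Thus $w$ is exposed with probability at least $\theta$, a contradiction.

Hence $g\le\frac12+c$ on $(0,\delta)^2$. By (T2) and (8), almost surely $A(x)=1-g(\alpha(x),x)$ for almost every $x$ with $\alpha(x)<1$. The lemma follows in this case.

*Case 2: almost surely $d\in\{0,\infty\}$.* Now $\alpha(0+)<1$ only when $d=\infty$. Suppose that $\mathbb P(d=\infty,\ A(0+)<\frac12-c)>5\xi$ for some $\xi>0$. Choose $D$ with $\Pr[\mathrm{Bin}(D,s)\le1]<\xi$. Then choose $\delta<c/40$ with $5\sqrt\delta\le\zeta(D,\xi)$ and $D(2\sqrt\delta+\delta)<\xi$.

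By (T2), (8) and Fubini's theorem, there is $p\in(0,\delta)$ such that the following event has probability above $5\xi$: $d=\infty$, $\alpha$ is continuous at $p$, $\alpha(p)<\delta$, and $g(\alpha(p),p)>\frac12+c$. By lower semicontinuity, $\{y:g(y,p)>\frac12+c\}$ is an interval $(q_0,1]$. So we can choose $q\in(q_0,\delta)$ and $p'<p$ with
$$\mathbb P(d\ge D,\ \alpha(p'-)>q)>5\xi.$$

Take $\theta=\xi(p-p')/D$. In $G_k$, some boy $u$ has $D$ neighbors outside $S$, which we list, and satisfies $\Pr[\alpha(p')>q]>4\xi$. By (10), with probability above $2\xi$, all of the following hold:

- $\alpha(p')>q$;
- two listed girls have ranks below $s$ and are free at time $2\delta$ in $H$;
- the mates of the listed girls have ranks above $p$.

Independently, with probability $(p-p')/2$, the rank of $u$ lies in $(p',p)$ and the rank of his mate exceeds $\frac12$. By (F2) and (F3), one of the two girls, say $w$, is then free at time $2\delta$ in $G_k$.

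The rank of $w$ is at least $\alpha(p')>q$. If it were lowered below $q$, then by (F2) no better girl would be available to $u$, so $w$ would be matched by time $p$. Thus $w$ is exposed. Some listed girl is therefore exposed with probability at least $\theta$, a contradiction. □

**Lemma 5.6.** *For every $\kappa\in(0,1)$, as $t\to0$ we have $|g(x,y)-\frac12|=o(t)$ uniformly over $x,y\in[\kappa t,t]$.*

*Proof.* By the properties of a rule, it suffices to show that $g(\kappa t,t)\ge\frac12-o(t)$. Fix $\eta\in(0,\frac1{10})$. We claim that there is $\varepsilon>0$ such that
$$\mathbb P\big(\alpha(0+)\le b,\ \beta(0+)\le b,\ \beta(\varepsilon-)\le\eta\big)>0\quad\text{for every }b\in(0,1).\tag{11}$$
This is clear if $\mathbb P(d=d'=\infty)>0$. Otherwise, Lemma 5.4 gives $\mathbb P(1\le d\le D_0,\ d'=\infty)>0$ for some $D_0$.

Choose $D$ with $\Pr[\mathrm{Bin}(D,\eta)\le1]<\frac14$. For small $\delta$, we have $2D\sqrt\delta<\frac14$, and for a constant fraction of the edges $uv$ of OPT, $1\le d\le D_0$ and $v$ has $D$ light neighbors. Let $w$ be a neighbor of $u$.

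By (10), with probability at least $\frac12$, two neighbors of $v$ have ranks below $\eta$ and have no partner of rank at most $2\delta$ in $H-w$. By (F3), $\beta(2\delta)\le\eta$ then holds whatever the rank of $w$ is. Independently, that rank is at most $b$ with probability $b$. Passing to the limit and applying Lemma 5.4 gives (11) with $\varepsilon=2\delta$.

Let $t<\min(\varepsilon,\eta)$. By (11) and Lemma 5.5, there is a tight pair with
$$\alpha(0+),\beta(0+)<t,\qquad A(0+),B(0+)\ge\tfrac12-\eta t,\qquad\beta\le\eta\text{ on }(0,t).$$
If $\alpha^{-1}(t)>t$, then these conditions also hold with the curves swapped. So we may assume that either $\alpha^{-1}(t)\le t$ or $\beta^{-1}(t)>t$. In both situations, the integrand on the right of (4), with $s=t$ and $x_0=0$, contributes nothing for $x>X:=\min(t,\alpha^{-1}(t))$. Note that $X>0$.

By (5), $A\ge\frac12-2\eta$ on $(0,X)$ and $B\ge\frac12-2\eta$ on $(0,t)$, almost everywhere. So the right side of (4) is at most $4\eta tX$. By (6), in fact $A\ge\frac12-6\eta t$ on $(0,X)$. Restricting the left side of (4) to $(0,\kappa X)$ gives
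$$\tfrac12\kappa X\big(\tfrac12-6\eta t-g(\kappa t,t)\big)\le4\eta tX.$$
Hence $g(\kappa t,t)\ge\frac12-14\eta t/\kappa$. Since $\eta$ was arbitrary, the lemma follows. □

**Lemma 5.7.** *Almost surely, $d=d'=\infty$.*

*Proof.* There are $y_0,b\in(0,1)$ with $c:=\frac12-g(y_0,b)>0$. Otherwise $g\equiv\frac12$ on $(0,1)^2$, and the curves $\alpha\equiv0$, $\beta\equiv1$ would give $\Phi\le\frac12$.

Call a tight pair *lopsided* if $\beta\ge b$, $\alpha(0+)=0$ and $A(0+)\ge\frac12$. We first prove the following.

$(*)$ *For $0<\kappa<L$ there is $t_0(\kappa,L)>0$ such that, for $t<t_0$, no lopsided pair has $\kappa t\le\alpha\le Lt$ throughout $(t,2t)$.*

Given such a pair, replace $\alpha$ by $\min(\alpha,\sigma)$ on $(0,2t)$, where $\sigma=\kappa t/2$. Assume that $2t<b$ and $Lt<y_0$. By (3), at each $x$ with $\alpha(x)>\sigma$, the function $\ell$ changes by
$$(1-\sigma)\big(g(x,\sigma)-\tfrac12\big)+(1-\alpha(x))\big(\tfrac12-A(x)\big)-\int_\sigma^{\alpha(x)}\big(\tfrac12-B\big).$$
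The integral is nonnegative, and it is at least $c\kappa t/2$ for $x\in(t,2t)$. Fix a small $\varepsilon<\kappa/2$. For $x>\varepsilon t$, the first two terms are $o(t)$ by Lemma 5.6. For $x<\varepsilon t$, the first term is nonpositive, and the second is at most $Lt$ by (5).

So $\Phi$ changes by at most $t^2(\varepsilon L-c\kappa/2+o(1))$, uniformly over the pair. This is negative for small $\varepsilon$ and $t$, which proves $(*)$.

Now suppose that $\mathbb P(d'\le D)>0$, and put $\theta=(1-b)^D$. For $K,\delta>0$, let $S$ be the set of girls who are matched by time $\delta$ with probability at least $\theta K\delta/4$. Then $|S|\le4n/(\theta K)$. By Lemmas 5.3 and 5.4, we can fix $K$, independently of $\delta$, so that for a constant fraction of the edges $uv$ of OPT, $d'\le D$ and $u$ has a neighbor $w\notin S$.

Let $\delta<\min(1/(2K),\,t_0(4K,8K))$. With probability at least $\theta K\delta$, we have $r'\ge b$ and $w$ has rank at most $K\delta$. As in (10), the probability that $w$ has such a rank and is matched by time $\delta$ in $H$ is at most $\theta K\delta/2$. So, in the limit, with positive probability the pair is lopsided and $\alpha(\delta-)\le K\delta$. Take such a pair that also satisfies (9).

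If $\alpha(x)>4Kx$ for some $x<\delta$, let $t$ be the supremum of these $x$. Then $t\le\delta/4$, and $4Kt\le\alpha\le8Kt$ on $(t,2t)$. Otherwise, (9) gives $\kappa>0$ and arbitrarily small $t$ with $\kappa t\le\alpha\le8Kt$ on $(t,2t)$. Both cases contradict $(*)$. □

### 5.4 Completing the Proof

We now know that, almost surely, $\alpha(0+)=\beta(0+)=0$ and $A(0+),B(0+)\ge\frac12$. The next lemma extends equal sharing from the origin to all ranks.

**Lemma 5.8.** *$g=\frac12$ holds $\nu$-almost everywhere.*

*Proof.* Let $m\in[0,1]$ be the largest number such that the claim holds on $[0,m]^2$. It exists because the marginals of $\nu$ have no atoms. Suppose that $m<1$, and choose $t\in(m,1)$ with $t-m<(1-t)^3/3$. Let
$$I_\pm=\int_{[0,t]^2}\big(\pm(g-\tfrac12)\big)^+d\nu,\qquad\sigma=\operatorname*{ess\,sup}_{y<t}\big(B(y)-\tfrac12\big)^+.$$
By (T2) and the symmetry of $\nu$, we have $I_+=I_-$.

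If $g(x,z)>\frac12$, then $z<x$, and hence $x>m$ outside a $\nu$-null set. By (T3) and swap-invariance,
$$I_+\le(t-m)\,\mathbb E\sigma.$$

For a lower bound on $I_-$, take a pair with all the almost sure properties above, and a point $s<t$ with $\sigma':=B(s)-\frac12>0$. Then $0<\beta(s)<s$, and $g(x,s)\le\frac12-\sigma'$ for $x\le\beta(s)$. Put
$$X=\min\big(\beta(s),\alpha^{-1}(s)\big)>0,\qquad\Lambda=\int_0^s\big(\tfrac12-B\big)^+.$$
By (6), $\frac12-A\le\Lambda/(1-t)$ on $(0,X)$. The right side of (4), with $x_0=0$, receives no contribution from $x>X$. Dividing (4) by $X$ therefore gives
$$(1-t)\Big(\sigma'-\frac{\Lambda}{1-t}\Big)\le\frac{\Lambda}{1-t}+\Lambda.$$
So $\Lambda\ge(1-t)^2\sigma'/3$. For every $y<s$, the point $(y,\beta(y))$ lies in $[0,t]^2$. Letting $\sigma'$ approach $\sigma$ and applying (8) to $\beta$, we get
$$I_-\ge\tfrac13(1-t)^3\,\mathbb E\sigma.$$
By the choice of $t$, the two bounds force $\mathbb E\sigma=0$. Thus $I_+=I_-=0$, contradicting the maximality of $m$. □

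**Theorem 5.9.** *The competitive ratio $\rho$ of the ranking algorithm with random arrivals satisfies*
$$\rho>\Gamma\ge\limsup_{n\to\infty}\mathrm{polyLP}(n).$$

*Proof.* By Lemma 3.2 and $\rho\ge\Gamma$, it remains to refute the assumption $\rho=\Gamma$.

By Lemma 5.8 and (8), there is a tight pair with $\alpha(0+)=\beta(0+)=0$ such that, almost everywhere, $A=\frac12\mathbf 1_{(0,a)}$ and $B=\frac12\mathbf 1_{(0,b)}$. Here $a=\alpha^{-1}(1)$ and $b=\beta^{-1}(1)$, and we may assume that $0<a\le b$. Since $R$ contains $(a,1)\times(b,1)$,
$$1-\Gamma=\iint_{R^c}(1-A-B)\le\frac{a(1-b)+b(1-a)}2\le\max\Big(\frac b2,\ b(1-b)\Big).$$

For $s<b$, the right side of (4) is zero. So $g(x,s)=\frac12$ for arbitrarily small $x>0$, and lower semicontinuity gives $g(s,0)\le\frac12$.

Now consider the curves $\beta^*\equiv1$ and $\alpha^*(x)=x\,\mathbf 1_{x\ge b}$. They satisfy
$$1-\Gamma\ge1-\Phi(\alpha^*,\beta^*)=\int_0^1(1-\alpha^*(x))\big(1-g(x,\alpha^*(x))\big)dx\ge\frac b2+\frac{(1-b)^2}4=\frac{1+b^2}4.$$
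We have $(1+b^2)/4>\frac14\ge b(1-b)$, and $(1+b^2)/4>b/2$ unless $b=1$. Hence $b=1$ and $\Gamma\le\frac12$, a contradiction. □

Mahdian and Yan show that each of their strongly factor-revealing LPs, $\mathrm{polyLP}'(m)$, is at most $\mathrm{polyLP}(n)$ for all multiples $n$ of $m$ [8, proof of Lemma 4.1]. So all of these LPs miss $\rho$ by at least the constant $\rho-\Gamma$.

We leave open an explicit lower bound on this constant, and the tightness of the exponential size LPs of [8]. We also do not claim that the graphs of Section 4 are the worst case.

## APPENDIX

### A. AN OPTIMAL RULE

*Proof of Lemma 3.1.* Take rules $g_j$ whose guarantees tend to $\Gamma$. Along a subsequence, they converge at all rational points of $(0,1)^2$ to a function $\bar g$. Define
$$g(x,y)=\sup\{\bar g(p,q):\ p<x,\ q>y\},\qquad\sup\emptyset=0.$$
This function is lower semicontinuous, has the required monotonicity, and vanishes at $y=1$. If $p<x<q'$ and $p'<y<q$, then
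$$\bar g(p,q)+\bar g(p',q')\le\bar g(q',p')+\bar g(p',q')\le1.$$
So $g$ is a rule.

Given $\alpha$ and $\eta>0$, let $\alpha_\eta(x)=\min(1,\alpha(x+\eta)+\eta)$, with value 1 for $x\ge1-\eta$. Define $\beta_\eta$ in the same way, and extend $A$ and $B$ by zero outside $(0,1)$. We claim that
$$\limsup_jg_j(x,\alpha_\eta(x))\le A(x+\eta).$$
This is trivial when $\alpha_\eta(x)=1$. Otherwise, compare with a rational point $(p,q)$ satisfying $x<p<x+\eta$ and $\alpha(x+\eta)<q<\alpha_\eta(x)$.

Let $R_\eta$ be the region of $(\alpha_\eta,\beta_\eta)$. The reverse Fatou lemma gives
$$\Gamma\le|R_\eta|+\iint_{R_\eta^c}\big(A(x+\eta)+B(y+\eta)\big)\,dx\,dy.$$
As $\eta\to0$, the indicator of $R_\eta$ tends to that of $R$ almost everywhere, and translation is continuous in $L^1$. So the right side tends to $\Phi_g(\alpha,\beta)$. □

### B. REGULARIZING THE GRAPHS

*Proof of Lemma 5.3.* Start with any sequence of graphs that have perfect matchings and whose ratios tend to $\rho$. Let $d_S(w)$ be the number of neighbors of $w$ outside $S$. Define
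$$\Psi_k(S)=\frac1n\sum_w2^{-d_S(w)},\qquad f_k(j)=\max_{|S|\le n/j}\Psi_k(S).$$
Along a subsequence, $f_k(j)\to f(j)$ for every integer $j\ge1$. The numbers $f(j)$ decrease to a limit $f$.

Choose $j_k\to\infty$ so slowly that $f_k(j_k)\to f$. Let $T_k$ consist of a maximizing set for $f_k(j_k)$ together with its mates. Then $|T_k|=o(n)$ and $\Psi_k(T_k)\ge f-o(1)$. Delete $T_k$. The ratios still tend to $\rho$.

Fix $j$. For large $k$ and every $S$ with $|S|\le n/(2j)$,
$$\Psi_k(T_k\cup S)-\Psi_k(T_k)\le f(j)-f+o(1).$$
Every node contributes a nonnegative amount to the left side. A node with $d_{T_k\cup S}(w)<\min(d_{T_k}(w),D)$ contributes at least $2^{-D}/n$. Choosing $j$ with $f(j)-f<2^{-D}\xi/2$ therefore gives the required property with $\zeta=1/(2j)$.

Finally, take the disjoint union of each graph with its mirror image. This preserves the ratio by (F1), and it preserves the property with $\zeta$ halved. □
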